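# Optimal singular value shrinkage by convexity: a short proof of the OptShrink theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nadakuditi's OptShrink theorem gives the large matrix limit of the best weights for rebuilding a low-rank signal from the singular vectors of a noisy observation. Its proof rests on the Benaych-Georges–Nadakuditi theory of outlying singular values and vectors. We give a short, self-contained proof that analyzes no singular vector. By Ky Fan's inequality, the optimal weight is asymptotically the derivative of the corresponding singular value with respect to the scale of the signal. The singular values are located by Sylvester's law of inertia and a fourth moment estimate. The same argument shows that the weights below the phase transition vanish, without the delocalization conjecture assumed in the original paper.

## 1. Introduction

Many estimation problems ask for a low-rank matrix $S$ to be recovered from an $n\times m$ observation
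$$\widetilde X=S+X,\qquad S=\sum_{j=1}^r\theta_ju_jv_j^*,$$
where $X$ is noise and $^*$ is the conjugate transpose. Let $\widetilde X=\sum_i\widehat\sigma_i\widehat u_i\widehat v_i^*$ be a singular value decomposition. The Eckart–Young–Mirsky (EYM) estimator keeps the first $r$ terms. It is the closest rank $r$ matrix to $\widetilde X$, but other weights on the same terms come closer to $S$.

### 1.1. The optimal weights

Nadakuditi [7, Theorem 2.1] found the limit of the best weights for bi-unitarily invariant noise. For a component above the phase transition it is $-2D(\rho_i)/D'(\rho_i)$, where $\rho_i=\lim\widehat\sigma_i$ and $D$ is an integral transform of the noise spectrum. His proof imports from [2] the limits of the singular values, the limits of the left and right singular vector overlaps, the vanishing of the cross overlaps, and the agreement of the left and right phases.

### 1.2. The weights as derivatives

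The best real weight on $\widehat u_i\widehat v_i^*$ is $\Re\,\widehat u_i^*S\widehat v_i$. The sum of the first $k$ such weights is the slope of a supporting line, at $t=1$, of the convex function
$$t\longmapsto\sigma_1(X+tS)+\dots+\sigma_k(X+tS).$$
Such slopes converge whenever the functions converge to a differentiable limit. So once we know that $\sigma_i(X+tS)\to\rho(t\theta_i)$, the $i$-th weight must tend to $\theta_i\rho'(\theta_i)$. This is the OptShrink formula.

### 1.3. Contributions

We use this observation to prove all three parts of [7, Theorem 2.1], with almost sure convergence, in the real and complex cases. No result from random matrix theory is assumed.

The tools have earlier sources. Reading an overlap from the derivative of an eigenvalue is the Hellmann–Feynman principle, and passing to the limit by convexity is Griffiths' lemma from statistical mechanics. The closest precedent we know is due to Bandeira, Cipolloni, Schröder and van Handel [1, Theorem 2.9], who deduce the overlap of the top eigenvector of a spiked Hermitian matrix from its top eigenvalue. The compressed resolvent of Lemma 4.1, and its limit, come from [2]; we reprove that limit by a standard moment calculation. Counting arguments for outliers appear in Knowles and Yin [6] and Huang [5], and Shmalo [9] uses inertia for the present model. Our counting step is the classical Birman–Schwinger form of that idea.

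What we add is the use of Ky Fan sums along the single ray $X+tS$. This yields every weight directly, with its sign and cross terms included, and removes the singular vector analysis from the proof.

Section 2 states the results, Section 3 compares the proof with earlier ones, and Sections 4 and 5 contain the proofs.

## 2. Main results

### 2.1. Setup and notation

Matrices have entries in $\mathbb K=\mathbb R$ or $\mathbb C$, and "unitary" means orthogonal in the real case. We write $\|\cdot\|$ for the operator or Euclidean norm. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are listed in decreasing order, with singular values padded by zeros if necessary. Limits are taken as $n\to\infty$, with $m=m_n$ and $n/m\to c\in[0,\infty)$.

Fix $\theta_1>\dots>\theta_r>0$, and put $\theta_i=0$ for $i>r$. The signal is $S=U\Theta V^*$, where $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$ and $U,V$ have orthonormal columns $u_j,v_j$. The assumptions are those of [7].

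**(A1)** Almost surely, $\frac1n\sum_{i=1}^n\delta_{\sigma_i(X)}$ converges weakly to a non-random, compactly supported probability measure $\mu_X$, and $\|X\|\to b:=\max\operatorname{supp}\mu_X$.

**(A2)** $X$ is independent of $(U,V)$. Either the law of $X$ is invariant under $X\mapsto QX$ for all unitary $Q$, or the law of $(U,V)$ is invariant under $U\mapsto QU$ for all unitary $Q$. The same alternative holds on the right, for $X\mapsto XR^*$ and $V\mapsto RV$.

Thus (A2) covers bi-unitarily invariant noise with a deterministic signal, an isotropic signal with arbitrary noise, and the two mixed cases.

For $z>b$, the $D$-transform of $\mu_X$ is $D=\varphi\widetilde\varphi$, where
$$\varphi(z)=\int\frac{z}{z^2-s^2}\,d\mu_X(s),\qquad \widetilde\varphi(z)=c\,\varphi(z)+\frac{1-c}{z}.$$
The function $\psi(z)=\int s^2(z^2-s^2)^{-1}d\mu_X(s)$ is smooth, nonnegative and nonincreasing, and
$$T(z):=D(z)^{-1/2}=\frac{z}{\sqrt{(1+\psi(z))(1+c\,\psi(z))}}.\tag{1}$$
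Hence $T'>0$, and $T$ maps $(b,\infty)$ onto $(\theta_c,\infty)$, where $\theta_c:=T(b^+)$. The condition $\theta>\theta_c$ is the condition $\theta^2>1/D(b^+)$ of [7]. Define
$$\rho(\theta)=\begin{cases}T^{-1}(\theta)=D^{-1}(1/\theta^2)&\text{if }\theta>\theta_c,\\ b&\text{if }0\le\theta\le\theta_c,\end{cases}\qquad \rho_i=\rho(\theta_i).$$
The function $\rho$ is continuous. For $\theta>\theta_c$, the inverse function rule gives
$$\theta\rho'(\theta)=\frac{T(\rho(\theta))}{T'(\rho(\theta))}=-2\,\frac{D(\rho(\theta))}{D'(\rho(\theta))}>0.\tag{2}$$

For $w\in\mathbb R^l$, the squared error is
$$\mathrm{SE}(w)=\Big\|S-\sum_{i=1}^lw_i\widehat u_i\widehat v_i^*\Big\|_F^2.$$
Let $w^{\rm opt}$ be its minimizer over $\mathbb R_+^r$, and let $w_i^{\rm eym}=\widehat\sigma_i$. We write $x_+=\max(x,0)$.

### 2.2. Theoretical results

**Theorem 2.1 (Weighting coefficients; Nadakuditi [7]).** *Assume (A1) and (A2), and let $1\le i\le r$.*

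*a) For every $n$,*
$$w_i^{\rm opt}=\Big(\Re\sum_{j=1}^r\theta_j(\widehat u_i^*u_j)(v_j^*\widehat v_i)\Big)_+.$$
*If $\theta_i>\theta_c$, then $w_i^{\rm opt}\to-2D(\rho_i)/D'(\rho_i)$ almost surely.*

*b) Almost surely, $w_i^{\rm eym}\to\rho_i$. This limit is $D^{-1}(1/\theta_i^2)$ if $\theta_i>\theta_c$, and $b$ otherwise.*

*c) If $b>0$, then almost surely $\liminf_n(w_i^{\rm eym}-w_i^{\rm opt})>0$. For any $b$, the almost sure limit of $w_i^{\rm eym}-w_i^{\rm opt}$ is $O(1/\theta_i)$ as $\theta_i\to\infty$.*

Part c) spells out two qualifications that are implicit in [7]. First, the noise must not vanish, since the weights coincide when $X=0$. Second, the inequality $w_i^{\rm eym}>w_i^{\rm opt}$ is asserted for large $n$, as in the proof in [7]. At fixed $n$ it fails for $X$ near $-S/2$, an event of positive probability for Gaussian noise.

The proof also covers a misspecified rank. For fixed $\widehat r\ge1$, let $w^{\rm opt}(\widehat r)$ minimize $\mathrm{SE}$ over $\mathbb R_+^{\widehat r}$, and let $w^{\rm eym}(\widehat r)=(\widehat\sigma_1,\dots,\widehat\sigma_{\widehat r})$. Put $\omega_i=-2D(\rho_i)/D'(\rho_i)$ if $\theta_i>\theta_c$, and $\omega_i=0$ otherwise.

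**Corollary 2.2 (Thresholding and limiting squared error).** *Assume (A1) and (A2). Suppose that none of $\theta_1,\dots,\theta_r$ equals $\theta_c$, or that $D'(b^+)=-\infty$. Then almost surely $w_i^{\rm opt}(\widehat r)\to\omega_i$ for all $i\le\widehat r$, and*
$$\mathrm{SE}(w^{\rm opt}(\widehat r))\to\sum_{j=1}^r\theta_j^2-\sum_{i=1}^{\widehat r}\omega_i^2,\qquad \mathrm{SE}(w^{\rm eym}(\widehat r))-\mathrm{SE}(w^{\rm opt}(\widehat r))\to\sum_{i=1}^{\widehat r}(\rho_i-\omega_i)^2.$$

In [7], the vanishing of the weights below the threshold is proved for $r=\widehat r=1$, and is otherwise conditional on a delocalization conjecture. Later decorrelation results for such components appear in [3], under an edge condition, and in [10], for noise with separable covariance. Corollary 2.2 needs an edge condition only when a signal value lies exactly at the threshold.

## 3. Discussion and extensions

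### 3.1. Gaussian noise

For i.i.d. Gaussian entries of variance $1/m$, one has $\theta_c=c^{1/4}$ and $\rho(\theta)^2=\theta^2+1+c+c/\theta^2$ above the threshold [2, Section 3.1]. One differentiation gives
$$\theta\rho'(\theta)=\frac{\theta^4-c}{\theta\sqrt{(1+\theta^2)(c+\theta^2)}}.$$
This agrees with the expression in [7], which is written as $\theta$ times a product of two cosines.

### 3.2. Comparison with earlier proofs

The route through [2] has three stages. It first proves that a $2r\times2r$ matrix function converges uniformly on complex domains. It then tracks the points where that matrix is singular, using a continuity lemma. Finally, it finds the singular vectors from the kernel of that matrix and a normalization identity involving squared resolvents.

Shmalo [9] replaces the second stage by inertia, and handles the vectors by contour integrals and a homotopy argument. For Hermitian models, Noiry [8] obtains overlaps by computing limiting spectral measures.

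The proof below needs only the pointwise limit of one resolvent at real points. One congruence replaces the second stage, and the single inequality (7) replaces the third. The earlier methods also give the individual overlaps. Theorem 2.1 does not involve these, and we do not compute them.

### 3.3. Extensions

Distinctness of the $\theta_j$ is used only in part c), so parts a) and b) also hold for repeated signal values. Assumption (A2) is used only in Lemma 4.1, so it can be replaced by any hypothesis that yields that lemma.

The limits of the weights are deduced from the limits of the singular values alone. They are therefore unchanged if one adds to $\widetilde X$ any matrix whose norm tends to zero almost surely, even one that depends on $X$ and $S$.

## 4. Proof of Theorem 2.1

We use three textbook facts; see [4, Chapter 3] for the last two.

* **Sylvester's law of inertia.** If $A$ is Hermitian and $B$ is invertible, then $\lambda_i(B^*AB)$ and $\lambda_i(A)$ have the same sign.
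* **Weyl's inequality.** If $\operatorname{rank}B\le r$, then $\sigma_i(A+B)\ge\sigma_{i+r}(A)$.
* **Ky Fan's inequality.** If $x_1,\dots,x_k$ and $y_1,\dots,y_k$ are orthonormal families, then $\sum_{j\le k}\Re\,x_j^*Ay_j\le\sum_{j\le k}\sigma_j(A)$.

Set
$$H=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad W=\begin{pmatrix}U&0\\0&V\end{pmatrix},\qquad J=\begin{pmatrix}0&\Theta\\\Theta&0\end{pmatrix}.$$
Then $H+tWJW^*$ is the Hermitian dilation of $X+tS$, so its $i$-th eigenvalue is $\sigma_i(X+tS)$ for $i\le\min(n,m)$. For $z>\|X\|$, the matrix $G=(zI-H)^{-1}$ is positive definite.

### 4.1. The probabilistic estimate

**Lemma 4.1.** *For each $z>b$, almost surely $W^*GW\to\operatorname{diag}(\varphi(z)I_r,\widetilde\varphi(z)I_r)$.*

*Proof.* Let $x$ be uniform on the unit sphere of $\mathbb K^N$. For a Hermitian matrix $A$ and a vector $y$,
$$\mathbb E\Big|x^*Ax-\frac{\operatorname{Tr}A}{N}\Big|^4\le\frac{C\|A\|^4}{N^2},\qquad \mathbb E|x^*y|^4\le\frac{C\|y\|^4}{N^2},\tag{3}$$
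with $C$ an absolute constant. To see this, diagonalize $A$, and call its eigenvalues $a_k$ and their mean $\bar a$. Write $x=g/\|g\|$, where $g$ is standard Gaussian with $\mathbb E|g_k|^2=1$. Then
$$\|g\|^2(x^*Ax-\bar a)=\sum_k(a_k-\bar a)(|g_k|^2-1),\qquad \|g\|\,x^*y=g^*y.$$
The sum has independent centered terms, so its fourth moment is $O(N^2\|A\|^4)$. The fourth moment of $g^*y$ is $O(\|y\|^4)$. Since $\|g\|$ is independent of $x$, and $\mathbb E\|g\|^{2p}\ge N^p$ for $p\geq1$ by Jensen's inequality, (3) follows.

The diagonal blocks of $G=(zI+H)(z^2I-H^2)^{-1}$ are $G_{11}=z(z^2I-XX^*)^{-1}$ and $G_{22}=z(z^2I-X^*X)^{-1}$. By (A1), almost surely
$$\varphi_n:=\frac{\operatorname{Tr}G_{11}}n\to\varphi(z),\qquad \widetilde\varphi_n:=\frac{\operatorname{Tr}G_{22}}m=\frac nm\varphi_n+\frac{1-n/m}{z}\to\widetilde\varphi(z).$$
Let $\varepsilon_n=\|W^*GW-\operatorname{diag}(\varphi_nI_r,\widetilde\varphi_nI_r)\|$ on the event $\|X\|\le(b+z)/2$, and let $\varepsilon_n=0$ otherwise. On that event $\|G\|\le2/(z-b)$. Almost surely the event occurs for all large $n$, so it suffices to show that $\varepsilon_n\to0$.

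The value of $\varepsilon_n$ is unchanged by $(X,U,V)\mapsto(QXR^*,QU,RV)$. By (A2), its law is therefore unchanged by $(U,V)\mapsto(QU,RV)$: each rotation is either absorbed by $(U,V)$, or moved onto $X$ and absorbed there. Taking $Q$ and $R$ to be independent Haar matrices, we may compute $\mathbb E\varepsilon_n^4$ as if $X,U,V$ were independent, with $U$ and $V$ uniformly distributed.

Condition on $X$. For a fixed unit vector $\alpha\in\mathbb K^r$, the vectors $U\alpha$ and $V\alpha$ are uniform on their spheres. The first bound in (3) and polarization thus control the entries of $U^*G_{11}U-\varphi_nI_r$ and $V^*G_{22}V-\widetilde\varphi_nI_r$. After conditioning on $V$ as well, the second bound controls the entries $u_j^*G_{12}v_k$ of the off-diagonal block. Hence
$$\mathbb E\varepsilon_n^4=O(n^{-2}+m^{-2})=O(n^{-2}).$$
So $\sum_n\varepsilon_n^4<\infty$ almost surely, and $\varepsilon_n\to0$. ∎

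From now on, fix an outcome for which the limits in (A1) hold and the limit in Lemma 4.1 holds for every rational $z>b$. These outcomes have probability one, and the rest of the argument is deterministic.

### 4.2. Proof of part b)

We show that for every fixed $i\ge1$ and every $t>0$,
$$\sigma_i(X+tS)\to\rho(t\theta_i).\tag{4}$$
Part b) is the case $t=1$.

Fix a rational $z>b$, take $n$ large, and put $K=G^{1/2}WJW^*G^{1/2}$. Since
$$G^{1/2}\,(H+tWJW^*-zI)\,G^{1/2}=tK-I,$$
Sylvester's law shows that
$$\sigma_i(X+tS)-z\quad\text{and}\quad t\lambda_i(K)-1\quad\text{have the same sign.}\tag{5}$$
The products $AB$ and $BA$ have the same nonzero eigenvalues, with multiplicity. So the spectrum of $K$ consists of $n+m-2r$ zeros and the eigenvalues of the $2r\times2r$ matrix $JW^*GW$. By Lemma 4.1,
$$JW^*GW\longrightarrow\begin{pmatrix}0&\widetilde\varphi(z)\Theta\\ \varphi(z)\Theta&0\end{pmatrix},$$
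and the limit has eigenvalues $\pm\theta_j/T(z)$ for $1\le j\le r$. By continuity of eigenvalues, $\lambda_i(K)\to\theta_i/T(z)$.

If $z>\rho(t\theta_i)$, then $T(z)>t\theta_i$, and (5) gives $\sigma_i(X+tS)<z$ for large $n$. If $b<z<\rho(t\theta_i)$, then $T(z)<t\theta_i$, and (5) gives $\sigma_i(X+tS)>z$ for large $n$.

This proves (4), except for the lower bound when $\rho(t\theta_i)=b$. For that, Weyl's inequality gives $\sigma_i(X+tS)\ge\sigma_{i+r}(X)$. The right side tends to $b$ by (A1), because every neighborhood of $b$ has positive $\mu_X$-mass and so eventually contains more than $i+r$ singular values of $X$. ∎

### 4.3. Proof of part a)

Put
$$\kappa_i=\Re\,\widehat u_i^*S\widehat v_i=\Re\sum_{j=1}^r\theta_j(\widehat u_i^*u_j)(v_j^*\widehat v_i).$$
The matrices $\widehat u_i\widehat v_i^*$ are orthonormal for the Frobenius inner product, so
$$\mathrm{SE}(w)=\sum_{j=1}^r\theta_j^2+\sum_i(w_i^2-2w_i\kappa_i).\tag{6}$$
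Minimizing each term over $w_i\ge0$ gives $w_i^{\rm opt}=(\kappa_i)_+$.

For the limit, let $s_k=\sum_{j\le k}\kappa_j$ and $f_k(t)=\sum_{j\le k}\rho(t\theta_j)$, with $s_0=f_0=0$. Since $\Re\,\widehat u_j^*(X+tS)\widehat v_j=\widehat\sigma_j+(t-1)\kappa_j$, Ky Fan's inequality gives
$$(t-1)\,s_k\le\sum_{j\le k}\big[\sigma_j(X+tS)-\sigma_j(X+S)\big].\tag{7}$$
By (4), the right side tends to $f_k(t)-f_k(1)$. Taking $t=1\pm h$ with $0<h<1$, we obtain
$$\frac{f_k(1)-f_k(1-h)}h\le\liminf_n s_k\le\limsup_n s_k\le\frac{f_k(1+h)-f_k(1)}h.\tag{8}$$
Letting $h\downarrow0$ shows that $s_k\to f_k'(1)$ whenever this derivative exists.

If $\theta_i>\theta_c$, the derivative exists for $k=i$ and for $k=i-1$. By (2),
$$\kappa_i=s_i-s_{i-1}\to\theta_i\rho'(\theta_i)=-2\,\frac{D(\rho_i)}{D'(\rho_i)}.$$
This limit is positive, so it is also the limit of $w_i^{\rm opt}=(\kappa_i)_+$. ∎

### 4.4. Proof of part c)

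Let $b>0$. Then $\psi$ is positive and nonincreasing, so (1) gives $T(z)<z$ and $\theta_c<b$. Hence $\rho_i>\max(\theta_i,\theta_c)$. In view of part b), it suffices to prove that
$$\limsup_n\kappa_i\le\max(\theta_i,\theta_c).$$
By the triangle inequality, $|\sigma_1(X+tS)-\sigma_1(X+t'S)|\le|t-t'|\theta_1$. Together with (4), this shows that $\rho$ is $1$-Lipschitz. So if $\theta_i>\theta_c$, then $\lim\kappa_i=\theta_i\rho'(\theta_i)\le\theta_i$.

If $\theta_i\le\theta_c$, apply the upper bound in (8) to $s_i$ and the lower bound to $s_{i-1}$, and subtract. The terms with $\theta_j>\theta_c$ occur in both bounds and cancel as $h\downarrow0$. The terms with $\theta_j<\theta_c$ vanish for small $h$. At most one $j\le r$ has $\theta_j=\theta_c$, and it contributes at most $\theta_c$ to the upper bound and zero to the lower bound. Thus $\limsup\kappa_i\le\theta_c$, as required.

Finally, let $b\ge0$ be arbitrary. As $z\to\infty$ we have $\psi'(z)=O(z^{-3})$, so the logarithmic derivative of (1) is $T'(z)/T(z)=1/z+O(z^{-3})$. Therefore $T(z)/T'(z)=z+O(1/z)$. Since $\rho_i\ge\theta_i$, parts a) and b) give
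$$\lim_n\,(w_i^{\rm eym}-w_i^{\rm opt})=\rho_i-\frac{T(\rho_i)}{T'(\rho_i)}=O(1/\theta_i)\qquad\text{as }\theta_i\to\infty.$$
This completes the proof of Theorem 2.1. ∎

## 5. Proof of Corollary 2.2

We claim that for every $j\ge1$, the function $t\mapsto\rho(t\theta_j)$ has derivative $\omega_j$ at $t=1$. For $\theta_j>\theta_c$ this is (2). If $\theta_j<\theta_c$ or $j>r$, the function is constant near $t=1$.

In the remaining case $\theta_j=\theta_c>0$, so $D(b^+)=\theta_c^{-2}$ is finite, while $D'(b^+)=-\infty$ by hypothesis. Then (2) gives $\rho'(\theta)\to0$ as $\theta\downarrow\theta_c$. Since $\rho$ is continuous, and constant to the left of $\theta_c$, the mean value theorem gives $\rho'(\theta_c)=0$. This proves the claim.

By (8), $s_k\to\omega_1+\dots+\omega_k$ for every fixed $k$, and so $\kappa_i\to\omega_i$ for every fixed $i$. By (6), $w_i^{\rm opt}(\widehat r)=(\kappa_i)_+\to\omega_i$, and by (4), $\widehat\sigma_i\to\rho_i$. Substituting these limits in (6) gives both formulas for the squared error. ∎
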